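\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ab}{\overline{A}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\bb}{\overline{b}}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Partially observed gossip opinion dynamics:\\
a short proof of the estimation error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Ravazzi,
Hojjatinia, Lagoa and Dabbene, which bounds the error made in estimating
the mean and the cross-correlations of a gossip opinion dynamics from
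partial observations. Each opinion is compared with the one produced by
the last few interactions alone. This single comparison shows that the
limit moments exist, and controls the bias and the variance of both
estimators. No recursion for the second moments and no invariant measure
are needed. The constants are explicit, depend only on the number of
agents and on the size of the prejudices, and have the optimal order in
the number of agents.
\end{abstract}

\section{Introduction}

A basic problem in the study of dynamical social networks is to learn who
influences whom by watching opinions evolve. A standard setting is the
Friedkin and Johnsen (F\&J) model~\cite{FJ}, where individuals weigh the
views of their neighbors against a fixed prejudice. When the interactions
are random the opinions in general keep fluctuating, but their time
averages converge~\cite{ACFO,FRTI,RFTI}.

Ravazzi, Hojjatinia, Lagoa and Dabbene~\cite{RHLD} used these fluctuations
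to identify the network. Adapting a method for autoregressive
processes~\cite{Rao}, they estimate the first two moments of the opinions
from an incomplete trajectory, and then solve a Yule--Walker equation.
Their main result, \cite[Theorem~3]{RHLD}, bounds the errors in the
estimated moments.

The proof in~\cite{RHLD} treats the two moments separately. For the mean
it follows the correlation computation of~\cite{FRTI}. For the
cross-correlations, the dynamics of $n$ agents is lifted to a recursion in
dimension $3n^2$, whose stability is obtained from paths in a product
graph. The correlation computation must then be repeated for the lifted
system, and this part is omitted. The work was later extended
in~\cite{RHLD2}; we have not had access to the proofs there, and our
comparison is with~\cite{RHLD}.

General Markov chain theory offers two other approaches. Xing, He, Fang
and Johansson~\cite[Lemma~1]{XHFJ} obtain exponential tails for time
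averages, and apply them to a fully observed gossip model. Their
inequality requires a unique invariant measure and a bound on the solution
of the Poisson equation, and the resulting sample size is quadratic in
that bound. Joulin and Ollivier~\cite{JO} estimate bias and variance for
chains that contract a Wasserstein distance at every step. To use either
result for lagged, partially observed products, one must first enlarge the
chain and verify these hypotheses for it.

The present proof works directly with one scalar entry at a time. If all
opinions are reset to zero $r$ steps before they are read, the expected
change is controlled by the $r$-th power of the mean update matrix. After
the reset, readings taken at least $r$ steps apart are independent. Since
opinions are bounded, a product of two of them is no harder to handle than
a single one. Both bounds thus follow from one argument, given in full in
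Appendix~\ref{app:B}. It also avoids an intermediate inequality
of~\cite{RHLD} that can fail (Section~\ref{sec:example}).

The tools are classical. Approximation by variables with finite memory is
a standard device for time series~\cite[Section~21]{Bill},
\cite{HK}, and is closely related to the backward iteration of random
maps~\cite{DF}. Absorbed random walks were used for opinion dynamics
in~\cite{ACFO}, and the facts about them that we need are textbook
material~\cite{KS}. Our contribution is to show that these tools suffice,
and that they give constants uniform in the network, the sampling and the
lag.

\section{Problem formulation}

\subsection{The gossip F\&J dynamics}

Let $\V=\{1,\dots,n\}$ be the nodes of a graph in which node $i$ has
$d_i\ge1$ neighbors. Let $W$ be a row-stochastic matrix with $W_{ij}=0$
unless $j$ is a neighbor of $i$. Let $\lambda\in[0,1]^n$, and put
$\Lambda=\diag(\lambda)$ and $D=\diag(d)$. The opinions start from the
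prejudices, $x(0)=u\in\mathbb{R}^n$. At time $k$ a uniformly random set of
$\beta n\ge1$ agents is activated. Each active agent $i$ picks a neighbor
$j$ uniformly at random and sets
\[
x_i(k+1)=\lambda_i\big((1-W_{ij})x_i(k)+W_{ij}x_j(k)\big)
+(1-\lambda_i)u_i ,
\]
while the other agents keep their opinions. Choices made at different
times are independent. Thus
\begin{equation}\label{eq:dyn}
x(k+1)=A(k)x(k)+B(k)u ,
\end{equation}
where the \emph{interactions} $(A(k),B(k))$ are i.i.d.\ pairs of
nonnegative matrices with $A(k)\one+B(k)\one=\one$. Averaging the update
rule gives
\begin{align*}
\Ab&:=\E[A(k)]=(1-\beta)I+\beta\Lambda\big(I-D^{-1}(I-W)\big),\\
\bb&:=\E[B(k)]u=\beta(I-\Lambda)u .
\end{align*}
The hypothesis on the network is that of~\cite{RHLD}:
\begin{itemize}
\item[(H)] In the directed graph $\{(i,j):W_{ij}>0\}$, some node $h$ with
$\lambda_h<1$ can be reached from each node.
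\end{itemize}

We write $\sr(\cdot)$ for the spectral radius. The second bound
of~\cite{RHLD} is expressed through the mean matrix of the lifted
recursion, which with $(A,B)=(A(0),B(0))$ is
\[
\Qb=\begin{bmatrix}
\E[A\otimes A]&\E[A\otimes B]&\E[B\otimes A]\\
0&\Ab\otimes I&0\\
0&0&I\otimes\Ab
\end{bmatrix}.
\]
We need $\Qb$, and part~(ii) below, only to state that bound in its
original form. The proposition is proved in Appendix~\ref{app:A}.

\begin{proposition}\label{prop}
Assume {\rm(H)} and let $\nu=\sr(\Ab)$. Then
\begin{itemize}
\item[\rm(i)] $\nu<1$, and $\sum_{r\ge0}(\Ab^r\one)_i\le n/(1-\nu)$ for
every $i\in\V$;
\item[\rm(ii)] $\sr(\Qb)=\nu$.
\end{itemize}
\end{proposition}

\subsection{Observation model}

The data are $z(k)=\diag(p(k))\,x(k)$ for $1\le k\le t$. The selection
vectors $p(k)\in\{0,1\}^n$ are i.i.d.\ and independent of the
interactions, as is implicit in~\cite{RHLD}. The entries of one vector
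$p(k)$ may depend on each other in any way. This covers both schemes
of~\cite{RHLD}: intermittent observations, where the entries are all
equal, and independent random sampling.

\section{Moment estimation}

For a lag $\ell\ge0$ define
\[
\Sigma^{[\ell]}(k)=\E[x(k)x(k+\ell)^\top],\quad
\pi=\E[p(k)],\quad
\Pi^{[\ell]}=\E[p(k)p(k+\ell)^\top].
\]
Let $\E[x(\infty)]$ and $\Sigma^{[\ell]}(\infty)$ be the limits of
$\E[x(k)]$ and $\Sigma^{[\ell]}(k)$, whose existence is part of
Theorem~\ref{thm}. The estimators of~\cite{RHLD} are
\[
\widehat x_i(t)=\frac{1}{t}\sum_{k=1}^{t}\frac{z_i(k)}{\pi_i},
\qquad
\widehat\Sigma^{[\ell]}_{ij}(t)=\frac{1}{t-\ell}\sum_{k=1}^{t-\ell}
\frac{z_i(k)z_j(k+\ell)}{\Pi^{[\ell]}_{ij}} .
\]
The first is defined when $t\ge1$ and $\pi^\star:=\min_i\pi_i>0$, and the
second when $t>\ell$ and $\Pi^\star:=\min_{ij}\Pi^{[\ell]}_{ij}>0$. Their
errors are
\[
\Delta x(t)=\widehat x(t)-\E[x(\infty)],\qquad
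\Delta\Sigma^{[\ell]}(t)=\widehat\Sigma^{[\ell]}(t)
-\Sigma^{[\ell]}(\infty).
\]

The moments are linked to the network through~\eqref{eq:dyn}. Since $x(k)$
is independent of the interaction at time $k$,
\begin{equation}\label{eq:YW}
\E[x(k+1)]=\Ab\,\E[x(k)]+\bb,\qquad
\Sigma^{[1]}(k)=\Sigma^{[0]}(k)\Ab^\top+\E[x(k)]\bb^\top .
\end{equation}
Theorem~\ref{thm} allows us to let $k\to\infty$ here. It therefore also
yields the limiting Yule--Walker equation \cite[Theorem~2]{RHLD}, from
which the influence matrix is estimated.

\section{Theoretical results}

We denote the Euclidean norm by $\|\cdot\|$ and the Frobenius norm by
$\|\cdot\|_F$.

\begin{theorem}\label{thm}
Assume {\rm(H)}, and let $\nu=\sr(\Ab)$ and $U=\max_i|u_i|$. Then
$\E[x(\infty)]$ and all the $\Sigma^{[\ell]}(\infty)$ exist, and whenever
the estimators are defined,
\begin{align}
\E\|\Delta x(t)\|^2&\le
\frac{nU^2}{t}\left(\frac{3}{\pi^\star}+\frac{56\,n}{1-\nu}\right),
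\label{eq:ms1}\\
\E\|\Delta\Sigma^{[\ell]}(t)\|_F^2&\le
\frac{n^2U^4}{t-\ell}\left(\frac{3}{\Pi^\star}+\frac{56\,n}{1-\nu}\right).
\label{eq:ms2}
\end{align}
In particular, with $C_1=118\,n^2U^2$ and $C_2=118\,n^3U^4$, for every
$\epsilon>0$,
\begin{align}
\Prob(\|\Delta x(t)\|\ge\epsilon)&\le
\frac{C_1}{\epsilon^2(t+1)(1-\sr(\Ab))(\pi^\star)^2},
\label{eq:p1}\\
\Prob(\|\Delta\Sigma^{[\ell]}(t)\|_F\ge\epsilon)&\le
\frac{C_2}{\epsilon^2(t-\ell+1)(1-\sr(\Qb))(\Pi^\star)^2}.
\label{eq:p2}
\end{align}
\end{theorem}

Inequalities \eqref{eq:p1} and \eqref{eq:p2} are
\cite[Theorem~3]{RHLD}, where $C_1$ and $C_2$ are left
unspecified.\footnote{We read $\epsilon_1$ and $\epsilon_2$ in that
statement as $\epsilon$, and $\widehat\Sigma^{[\ell]}(\infty)$ as
$\Sigma^{[\ell]}(\infty)$, which by \eqref{eq:ms2} is the mean-square
limit of $\widehat\Sigma^{[\ell]}(t)$.}
Here the constants do not depend on the graph, on $W$, $\Lambda$, $\beta$
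or $\ell$, or on the law of the observations. The mean-square bounds say a
little more: missing data cost $1/\pi^\star$ or $1/\Pi^\star$ rather than
their squares, and this cost is added to that of slow dynamics instead of
multiplying it.

Appendix~\ref{app:B} contains the proof.

\section{An example}\label{sec:example}

Take the path $1,2,\dots,n$, with $n\ge4$ even, $\beta=1$ and full
observations. Let $W_{12}=1$, $\lambda_1=0$ and $u_1=1$. For $i\ge2$ let
$W_{i,i-1}=1$, $\lambda_i=1$ and $u_i=0$. Then $\Ab$ is lower triangular
with diagonal $(0,\frac12,\dots,\frac12,0)$, so $\nu=\frac12$.
By~\eqref{eq:YW}, $\E[x(\infty)]=\one$. As the opinions lie in $[0,1]$, it
follows that $\Sigma^{[0]}(\infty)=\one\one^\top$.

The opinion of agent~1 advances by at most one node per step. Up to time
$t=n/2-1$, all agents $i>n/2$ therefore hold opinion $0$, so that surely
$\|\Delta x(t)\|^2\ge n/2$ and $\|\Delta\Sigma^{[0]}(t)\|_F^2\ge3n^2/4$.
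Hence \eqref{eq:p1} and \eqref{eq:p2} force $C_1\ge n^2/8$ and
$C_2\ge3n^3/16$. The powers of $n$ in Theorem~\ref{thm} cannot be lowered.

The example also explains why we bound the sum of the $\Ab^r\one$ rather
than each term. With $e(k)=x(k)-\one$ we have
\[
\E[e(0)^\top e(r)]=e(0)^\top\Ab^re(0)\ge(\Ab^r)_{32}=r\nu^r .
\]
Thus the estimate $\E[e(k)^\top e(k+r)]\le\eta\nu^r$, used in
\cite[Appendix~B]{RHLD}, holds here for no constant $\eta$.
Proposition~\ref{prop}(i) is unaffected by such Jordan blocks.

\section{Concluding remarks}

We have derived both error bounds of~\cite{RHLD}, and the convergence of
the moments, from one finite-memory approximation. The gossip rule enters
only in checking that $\sr(\Ab)<1$. The theorem therefore holds for every
recursion~\eqref{eq:dyn} with $x(0)=u$ in which the matrices
$[A(k)\ B(k)]$ are i.i.d.\ and row-stochastic and $\sr(\Ab)<1$.

\begin{appendices}

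\section{Proof of Proposition~\ref{prop}}\label{app:A}

(i) Consider the walk on $\V$ that moves from $i$ to $j$ with probability
$\Ab_{ij}$, and is killed at $i$ with the remaining probability
$\beta(1-\lambda_i)$. For $j\ne i$ we have
$\Ab_{ij}=\beta\lambda_iW_{ij}/d_i$. So from any node, with positive
probability, the walk follows a shortest path given by (H) and is killed
at its end. This takes at most $n$ steps. All row sums of $\Ab^n$ are thus
less than $1$, and $\nu<1$. (This is the usual argument, cf.\
\cite[Lemma~5]{FRTI}.)

The entry $G_{ij}$ of $G=\sum_{r\ge0}\Ab^r$ is the expected number of
visits to $j$ starting from $i$. It equals $G_{jj}$ times the probability
of reaching $j$ from $i$, so $G_{ij}\le G_{jj}$. Hence
\[
\sum_{r\ge0}(\Ab^r\one)_i=\sum_jG_{ij}\le\tr G
=\sum_{r\ge0}\tr\Ab^r\le\sum_{r\ge0}n\nu^r=\frac{n}{1-\nu}.
\]

(ii) Let $K=\E[A\otimes A]$. Since $\Qb$ is block triangular,
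$\sr(\Qb)=\max\{\sr(K),\nu\}$. The vector $v=A(r-1)\cdots A(0)\one$ lies
in $[0,1]^n$, so by independence, entrywise,
\[
K^r(\one\otimes\one)=\E[v\otimes v]\le\E[v]\otimes\one
=(\Ab^r\one)\otimes\one .
\]
Thus $\|K^r\|_\infty\le\|\Ab^r\|_\infty$. Taking $r$-th roots and letting
$r\to\infty$ gives $\sr(K)\le\nu$. \qed

\section{Proof of Theorem~\ref{thm}}\label{app:B}

The case $u=0$ is trivial, so by scaling we may take $U=1$. Then every
update maps $[-1,1]^n$ into itself.

Fix one entry of one estimator. For $\widehat\Sigma^{[\ell]}_{ij}$ put
\[
X_k=x_i(k)\,x_j(k+\ell),\qquad \xi_k=p_i(k)\,p_j(k+\ell).
\]
For $\widehat x_i$ put $X_k=x_i(k)$ and $\xi_k=p_i(k)$, and let $j=i$ and
$\ell=0$. In both cases the entry is $\frac1N\sum_{k=1}^NY_k$, where
\[
N=t-\ell,\qquad q=\E[\xi_k],\qquad Y_k=\xi_kX_k/q .
\]
Note that $|X_k|\le1$, $\E[Y_k]=\E[X_k]$ and $\E[Y_k^2]\le1/q$.

\paragraph{Resetting.}
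For $r\le k$, let $x^{(r)}(k)$ be the state at time $k$ when
\eqref{eq:dyn} is restarted from $0$ at time $k-r$, with the same $u$ and
the same interactions. For $r>k$ let $x^{(r)}(k)=x(k)$. In either case
$x^{(r)}(k)$ lies in $[-1,1]^n$ and depends only on interactions at times
in $[k-r,k)$. For $r\le k$,
\[
x(k)-x^{(r)}(k)=A(k-1)\cdots A(k-r)\,x(k-r).
\]
Entrywise, this is at most $A(k-1)\cdots A(k-r)\one$ in absolute value,
and the latter vector has mean $\Ab^r\one$. Define $X_k^{(r)}$ like $X_k$,
with $x^{(r)}$ in place of $x$. Since all factors lie in $[-1,1]$, for all
$k$ and $r$,
\begin{equation}\label{eq:key}
\E\big|X_k-X_k^{(r)}\big|\le a_r:=(\Ab^r\one)_i+(\Ab^r\one)_j .
\end{equation}
By Proposition~\ref{prop}(i), $S:=\sum_{r\ge1}a_r\le2n/(1-\nu)$.

\paragraph{Limit and bias.}
For $m\ge k$, the variables $X_m^{(k)}$ and $X_k^{(k)}$ have the same law,
since one is obtained from the other by shifting the interactions in time.
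So \eqref{eq:key} gives $|\E[X_m]-\E[X_k]|\le2a_k$. As $a_k\to0$, the
sequence $\E[X_k]$ has a limit $\mu$, and $|\E[X_k]-\mu|\le2a_k$. This
proves that the limit moments exist. The bias
$\frac1N\sum_{k=1}^N(\E[X_k]-\mu)$ is bounded in absolute value both by
$2S/N$ and by $2$, so its square is at most $4S/N$.

\paragraph{Variance.}
Given $k$ and $m$, let $r$ be the distance between the sets $\{k,k+\ell\}$
and $\{m,m+\ell\}$. Then $m\in\{k-\ell,k,k+\ell\}\pm r$. For fixed $k$,
therefore, $r=0$ occurs for at most three values of $m$, and each $r\ge1$
for at most six.

If $r=0$, then $\Cov(Y_k,Y_m)\le1/q$ by the Cauchy--Schwarz inequality.

If $r\ge1$, then $\xi_k$, $\xi_m$ and the pair $(X_k,X_m)$ are
independent, so $\Cov(Y_k,Y_m)=\Cov(X_k,X_m)$. Moreover $X_k^{(r)}$ and
$X_m^{(r)}$ depend on disjoint sets of interactions, and are thus
independent. Hence
\[
\Cov(X_k,X_m)=\Cov\big(X_k-X_k^{(r)},X_m\big)
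+\Cov\big(X_k^{(r)},X_m-X_m^{(r)}\big)\le4a_r ,
\]
by \eqref{eq:key} and because $|\Cov(Z,Z')|\le2\,\E|Z|$ when $|Z'|\le1$.
Summing over $m$ and $k$,
\[
\Var\Big(\frac1N\sum_{k=1}^NY_k\Big)\le\frac1N\Big(\frac3q+24S\Big).
\]

\paragraph{Conclusion.}
Adding the squared bias, the mean-square error of the entry is at most
\[
\frac1N\Big(\frac3q+28S\Big)\le
\frac1N\Big(\frac3q+\frac{56\,n}{1-\nu}\Big).
\]
Summing over the $n$ or $n^2$ entries gives \eqref{eq:ms1} and
\eqref{eq:ms2}. Since $q\le1$ and $N+1\le2N$, the right-hand side is at
most $118\,n/\big((N+1)(1-\nu)q^2\big)$. Markov's inequality and
Proposition~\ref{prop}(ii) now give \eqref{eq:p1} and \eqref{eq:p2}. \qed

\end{appendices}

\end{document}
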